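# Coherent expectile regression and the price of bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expectiles of level $\omega\ge 1/2$ are attractive risk measures because they are coherent. This paper determines what can be achieved by estimators of a conditional expectile that are themselves coherent functions of the observed responses. We consider independent observations with $d$ covariates, interior points, a twice continuously differentiable expectile curve, and mild moment and continuity conditions. We construct an estimator that is coherent in every sample and equals the local linear expectile estimator with probability tending to one. Its rate $n^{-2/(4+d)}$ cannot be improved, uniformly over a four-parameter Gaussian model, by any monotone estimator or, if $\omega>1/2$, by any subadditive one. The main result concerns bandwidth selection. Suppose that the optimal bandwidth is known only up to a factor $\Lambda$, and compare the asymptotic mean (integrated) squared error with its value at that bandwidth. For $d=1$ and $\Lambda\to\infty$, the smallest possible worst-case ratio is asymptotic to $5(\frac12\log\Lambda)^{4/5}$ for monotone translation equivariant estimators, and to $(4\Lambda)^{4/5}/5$ for coherent ones. The latter value is attained by a bandwidth that ignores the data.

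**Keywords** Bandwidth selection · Coherent risk measure · Expectile regression · Information inequality · Local polynomial fitting

## 1 Introduction

Expectile regression, introduced by Newey and Powell (1987), describes the influence of covariates $X$ on a response $Y$ through an asymmetric quadratic loss. Yao and Tong (1996) estimated expectile curves by local linear fitting. Adam and Gijbels (2022) treated local polynomials of any degree, derived the optimal bandwidth and proposed several selectors for it. They left the construction of more accurate selectors for future work.

A main reason for the interest in expectiles is that, for levels $\omega\ge1/2$, they are the only law-invariant risk measures that are both coherent and elicitable (Bellini et al. 2014; Ziegel 2016). In practice, however, one reports an estimate of the risk, and the arguments of Artzner et al. (1999) for coherence apply to that number as well. Increasing some observed losses should not lower it. For two portfolios observed on the same occasions, the estimate for their sum should not exceed the sum of the estimates. Without covariates, coherence of estimators is discussed by Acerbi (2002), Cont et al. (2010) and Aichele et al. (2025), and the sample expectile has the property. We are not aware of a corresponding theory for regression.

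The aim of this paper is to find out how much of local polynomial methodology is compatible with these requirements. Under the conditions of Sect. 4 we obtain the following answers.

(i) *Local linear fitting is compatible.* At interior points it can be modified, on an event of vanishing probability, into an exactly coherent estimator. For a common bandwidth, the resulting curves never cross (Proposition 1 and Theorem 1).

(ii) *Faster rates are not.* Monotonicity alone, and for $\omega>1/2$ subadditivity alone, limits the uniform rate to $n^{-2/(4+d)}$. This holds already in a parametric model with additive quadratic curves (Theorem 2).

(iii) *The local linear bias–variance trade-off is optimal.* In a least favourable model, the asymptotic trade-off of the Epanechnikov kernel is a finite-sample bound for every monotone translation equivariant estimator (Theorem 3).

(iv) *The optimal bandwidth cannot be matched.* No monotone translation equivariant estimator stays within a constant factor of the error at the optimal bandwidth, over all distributions. We find the price, with its exact constant, as the range of possible optimal bandwidths grows. Among coherent estimators, a deterministic bandwidth is optimal in this limit (Theorem 4). For $\omega>1/2$ and estimation at a point, convexity and translation equivariance already force the same conclusion (Theorem 5).

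Several classical results are related. Linear smoothers with nonnegative weights cannot exploit more than two derivatives (Korovkin 1960), and monotone difference schemes have a similar limitation (Harten et al. 1976). Hall et al. (1999) imitate local linear fitting with nonnegative weights. Tan et al. (2022) show that certain tree-based averages cannot exploit additivity. The kernel of Epanechnikov (1969) is minimax among linear smoothers (Fan 1993). Low (1995) obtains exact bias–variance trade-offs for unrestricted estimators over convex function classes. Our lower bounds concern arbitrary nonlinear estimators, and those in (ii) and (iii) hold in models where unrestricted estimators converge at rate $n^{-1/2}$. For unrestricted estimators, recent minimax results are in Zhao and Yang (2023), who cover expectiles, and Young et al. (2026).

Result (iv) contrasts with the usual theory, where bandwidth selection for integrated error is asymptotically free (Härdle and Marron 1985). Its logarithmic part is related to the cost of pointwise adaptation (Lepski 1990; Brown and Low 1996; Lepski and Spokoiny 1997), and we use the change-of-measure argument of that literature. That cost is caused by alternatives that vary with $n$. Here it occurs for fixed smooth distributions, and for integrated error too. Cai (2008) found a cost for integrated error under a different restriction, namely separability in a sequence model. Armstrong and Kolesár (2018) give limits to data-driven bandwidths for confidence intervals.

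Section 2 introduces the axioms, and Sect. 3 the coherent estimator. Section 4 contains its asymptotic distribution and two lower bounds. Bandwidth selection is treated in Sect. 5, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Expectiles and coherent estimators

Fix $\omega\in[1/2,1)$, and regard large values of $Y$ as losses. Put
$$w(y)=|\omega-\mathbb 1\{y\le0\}|,\qquad Q_\omega(y)=w(y)y^2,\qquad L_\omega(y)=w(y)y .$$
The conditional expectile $\tau(x)=\tau_\omega(x)$ is the solution of $\mathrm E[L_\omega(Y-\tau(x))\mid X=x]=0$. We will use that
$$L_\omega(y)=\max_{1-\omega\le r\le\omega}ry=\tfrac12y+(\omega-\tfrac12)|y| .\tag{1}$$
Thus $L_\omega$ is increasing, subadditive and positively homogeneous in $y$, and nondecreasing in $\omega$.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]^d$. An estimator of $\tau(x)$ is a real measurable function of $x$ and the data. Holding $x$ and the $X_i$ fixed, we write it as $T(\mathbf Y)$, with $\mathbf Y\in\mathbb R^n$. We call $T$

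- *monotone* if $T(\mathbf Y)\le T(\mathbf Y')$ whenever $Y_i\le Y_i'$ for all $i$;
- *translation equivariant* if $T(\mathbf Y+t\mathbf 1)=T(\mathbf Y)+t$ for $t\in\mathbb R$;
- *subadditive* if $T(\mathbf Y+\mathbf Y')\le T(\mathbf Y)+T(\mathbf Y')$;
- *positively homogeneous* if $T(t\mathbf Y)=tT(\mathbf Y)$ for $t\ge0$.

Following the terminology for risk measures (Föllmer and Schied 2016), $T$ is *monetary* if it has the first two properties, and *coherent* if it has all four. A coherent estimator is convex in $\mathbf Y$. None of these properties restricts the shape of the estimated curve as a function of $x$.

## 3 Coherent local linear expectile regression

### 3.1 The estimator

Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. We use the Epanechnikov kernel and its moments,
$$K(u)=\frac{d+2}{2V_d}(1-|u|^2)_+,\qquad \mu_2=\int u_1^2K=\frac1{d+4},\qquad \nu_0=\int K^2=\frac{2(d+2)}{V_d(d+4)} .$$
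For a bandwidth $h>0$, let $u_i=(X_i-x)/h$, $K_i=K(u_i)$ and $z_i=(1,u_i^{\mathrm T})^{\mathrm T}$. The local linear expectile estimator is $\widehat\tau_h(x)=\widehat\beta_0$, where $(\widehat\beta_0,\widehat\beta)$ minimizes
$$\sum_{i=1}^nK_i\,Q_\omega(Y_i-\beta_0-\beta^{\mathrm T}u_i).\tag{2}$$

Choose a simplex with vertices $p_0,\dots,p_d$ that contains the unit ball, and let $\lambda_0,\dots,\lambda_d$ be its barycentric coordinates. These affine functions are positive on the open unit ball. Put $\mathbf S=\sum_iK_iz_iz_i^{\mathrm T}$. We call the design *regular* if $\mathbf S$ is invertible and the affine function
$$\psi(u)=\mathbf e_1^{\mathrm T}\mathbf S^{-1}(1,u^{\mathrm T})^{\mathrm T}$$
is nonnegative at $p_0,\dots,p_d$. This condition does not involve the responses.

For a regular design, define
$$\widetilde\tau_h(x)=\inf\Big\{t:\ \text{for some }\beta\in\mathbb R^d,\ \ \sum_{i=1}^nK_i\lambda_j(u_i)L_\omega(Y_i-t-\beta^{\mathrm T}u_i)\le0,\ \ j=0,\dots,d\Big\}.\tag{3}$$
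For any other design, let $\widetilde\tau_h(x)$ be the sample $\omega$-expectile of $Y_1,\dots,Y_n$. Definition (3) writes the normal equations of (2) in a nonnegative basis and relaxes them to inequalities.

### 3.2 Relation to local linear fitting

Let $\widehat w_i=w(Y_i-\widehat\beta_0-\widehat\beta^{\mathrm T}u_i)$. Define $\widehat\psi$ in the same way as $\psi$, with $\widehat{\mathbf S}=\sum_iK_i\widehat w_iz_iz_i^{\mathrm T}$ in place of $\mathbf S$.

**Proposition 1** *For every design and every fixed $h$, the estimator $\widetilde\tau_h(x)$ is coherent and nondecreasing in $\omega\in[1/2,1)$. If the design is regular and $\widehat\psi(p_j)\ge0$ for all $j$, then $\widetilde\tau_h(x)=\widehat\tau_h(x)$.*

At $\omega=1/2$ the estimator is linear. Defining lower levels by reflection therefore gives curves that do not cross at any levels in $(0,1)$.

### 3.3 Practical implementation

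One first solves (2) and checks $d+1$ signs. If the check fails, (3) can be solved as a linear program, by (1).

**Example 1** (*One covariate.*) Take $\lambda_0(u)=(1-u)/2$ and $\lambda_1(u)=(1+u)/2$. For a regular design, the local linear estimate is left unchanged whenever $|\sum_iK_i\widehat w_iu_i|\le\sum_iK_i\widehat w_iu_i^2$.

## 4 Asymptotic results

Let $\mathcal X$ be a compact subset of $(0,1)^d$, and put $e=Y-\tau(X)$. We make the following assumptions.

- **(A1)** $X$ has a continuous positive density $f$ on $[0,1]^d$.
- **(A2)** $\tau$ is twice continuously differentiable on $[0,1]^d$.
- **(A3)** The law of $e$ given $X=u$ is weakly continuous in $u$, has a fourth moment bounded in $u$, and has no atom at zero for $u\in\mathcal X$.

Denote
$$r_n=n^{-2/(4+d)},\qquad a=\frac d{4+d},\qquad D=a^a(1-a)^{1-a}.$$
With $\Delta$ the Laplacian and $\gamma(x)=\mathrm E[w(e)\mid X=x]$, let
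$$B(x)=\tfrac12\mu_2\Delta\tau(x),\qquad v(x)=\frac{\nu_0\,\mathrm E[L_\omega^2(e)\mid X=x]}{\gamma^2(x)f(x)} .$$

### 4.1 Asymptotic normality

**Theorem 1** *Assume* (A1)–(A3), *and let $h=Hn^{-1/(4+d)}$ with $H>0$ fixed. Uniformly in $x\in\mathcal X$,*
$$P\{\widetilde\tau_h(x)\ne\widehat\tau_h(x)\}=O(r_n^4),\qquad \mathrm E|\widetilde\tau_h(x)-\tau(x)|^4=O(r_n^4).$$
*For each $x\in\mathcal X$,*
$$\widetilde\tau_h(x)-\tau(x)=B(x)h^2+\frac{\sum_iK_iL_\omega(e_i)}{nh^d\gamma(x)f(x)}+o_P(r_n),\tag{4}$$
*and consequently $r_n^{-1}\{\widetilde\tau_h(x)-\tau(x)\}\xrightarrow{\mathcal D}\mathcal N\big(B(x)H^2,\,v(x)H^{-d}\big)$.*

For $d=1$ this is the limit law found for $\widehat\tau_h$ by Yao and Tong (1996) and Adam and Gijbels (2022). At a given bandwidth, coherence thus costs nothing.

### 4.2 A barrier for the rate of convergence

Let $g\ge0$ be a bounded measurable function with $g(x)=0$. Consider the location-scale model
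$$Y=\theta_1+\theta_2g(X)+\{\theta_3+\theta_4g(X)\}Z,\qquad \theta_1,\theta_2,\theta_4\in[0,1],\quad\theta_3\in[1,3].\tag{5}$$
Here $Z$ is standard normal and independent of $X$, whose law is arbitrary. Let $t_\omega$ be the $\omega$-expectile of $Z$, which is positive for $\omega>1/2$. Then $\tau(x)=\theta_1+\theta_3t_\omega$.

**Theorem 2** *Let $0<\delta\le1/2$ satisfy $n\,\mathrm E(\delta-g(X))_+^2\le1/16$.*

(i) *If $T$ is monotone, then $\sup_\theta P_\theta\{|T-\tau(x)|\ge\delta/2\}\ge1/4$.*

(ii) *If $\omega>1/2$ and $T$ is subadditive, then $\sup_\theta P_\theta\{|T-\tau(x)|\ge t_\omega\delta/2\}\ge1/4$.*

**Remark 1** For $g(u)=|u-x|^2$ and a bounded design density, $\delta$ can be taken of order $r_n$. The curves in (5) are then quadratic polynomials, so the faster rates of higher-degree fitting are excluded. They are also additive in the covariates, so the dimension-free rates of additive modelling (Stone 1985) are excluded too. For $d=1$, $x=0$ and $g(u)=u$, one can take $\delta$ of order $n^{-1/3}$. The restriction to interior points in Theorem 1 is therefore necessary.

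### 4.3 An information inequality

Let $\epsilon$ have a density proportional to $\exp\{-Q_\omega(y)/s_0^2\}$, with $s_0$ chosen so that the Fisher information for location is one. Let $X$ be uniform on $[0,1]^d$ and independent of $\epsilon$. Denote by $P_c$ the model
$$Y=c|X-x|^2+\epsilon,\qquad c\in\mathbb R.\tag{6}$$
The location score is $2L_\omega(\epsilon)/s_0^2$. Hence $\epsilon$ has expectile zero, and the information identity gives $\mathrm EL_\omega^2(\epsilon)=\gamma^2$. So (A1)–(A3) hold, with $\tau(x)=0$, $B\equiv ac$ and $v\equiv\nu_0$. The leading bias and variance of $\widetilde\tau_h(x)$ are $ach^2$ and $\nu_0/(nh^d)$.

**Theorem 3** *Let $T$ be monetary, with finite variance under $P_c$. Write $b(c')=\mathrm E_{c'}T$ for its bias under $P_{c'}$, and define $h(c)$ by $\mathrm{Var}_c(T)=\nu_0/\{nh(c)^d\}$. Then, for every $n$,*
$$b'(c)\ge a\,h(c)^2.\tag{7}$$
*If $T$ is also convex, then*
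$$b(c')-b(c)\ge(c'-c)\,a\,h(c)^2\qquad\text{for all }c'>c.\tag{8}$$
*In particular, for $C_0>0$, every monetary estimator with finite variance for $|c|\le C_0$ satisfies*
$$\sup_{|c|\le C_0}b(c)^2+\sup_{|c|\le C_0}\mathrm{Var}_c(T)\ \ge\ \min_{h>0}\Big\{(aC_0h^2)^2+\frac{\nu_0}{nh^d}\Big\}.\tag{9}$$

The variance of any monetary estimator thus defines a bandwidth, and its bias responds to curvature at least as strongly as that of a local linear fit with this bandwidth. By (8), a convex estimator remains tied to this bandwidth at all larger curvatures.

**Remark 2** Near equality identifies the estimator. If $b'(c)\le(a+\eta)h(c)^2$ with $\eta<1-a$, the proof shows that the correlation between $T$ and the sum in (4), taken with $h=h(c)$, is at least $1-\eta/(1-a)$.

**Remark 3** Inequality (7) can be integrated as in Brown and Low (1991). Let $d=1$, and let $M$ be the maximal mean squared error over $|c|\le C_0$. Then $(M-b^2)^2b'\ge a\nu_0^2/n^2$, so that $\frac{16}{15}M^{5/2}\ge2C_0a\nu_0^2/n^2$. Hence $M$ is at least $D(15/8)^{2/5}>0.77$ times the right-hand side of (9).

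## 5 Bandwidth selection

### 5.1 The theoretical optimal bandwidth

Let $\pi$ be a probability measure on $\mathcal X$. For a sequence of estimators $T=(T_n)$ and a distribution $P$ of $(X,Y)$, put
$$\mathcal R(T,P)=\limsup_{n\to\infty}\ r_n^{-2}\int\mathrm E_P\{T_n(x)-\tau(x)\}^2\,\pi(\mathrm dx).$$
A point mass $\pi$ gives the mean squared error, and a density gives a weighted mean integrated squared error.

By Theorem 1 and dominated convergence, the risk of $\widetilde\tau_h$ with $h=Hn^{-1/(4+d)}$ is $H^4\int B^2\mathrm d\pi+H^{-d}\int v\,\mathrm d\pi$. If $\int B^2\mathrm d\pi>0$, the minimizer and the minimum are
$$H(P)=\Big(\frac{d\int v\,\mathrm d\pi}{4\int B^2\mathrm d\pi}\Big)^{1/(4+d)},\qquad \mathcal R_{\rm opt}(P)=\frac1D\Big(\int B^2\mathrm d\pi\Big)^a\Big(\int v\,\mathrm d\pi\Big)^{1-a}.\tag{10}$$
For $d=1$ this is the optimal constant bandwidth for local linear fitting in Adam and Gijbels (2022, Sect. 5.1). Any other $H$ multiplies the risk by
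$$a\{H/H(P)\}^4+(1-a)\{H(P)/H\}^d.\tag{11}$$

**Remark 4** A selector is normally designed so that the resulting estimator differs by $o_P(r_n)$ from the one that uses $H(P)$. Suppose this holds under $P_{c_1}$ and $P_{c_2}$, with $0<c_1<c_2$, and generate both samples from the same $(X_i,\epsilon_i)$. No response is then smaller in the second sample than in the first. Since $H(P_{c_1})\ne H(P_{c_2})$, expansion (4) shows that the scaled difference of the two estimates has a nondegenerate normal limit. Monotonicity therefore fails with a probability that does not tend to zero.

### 5.2 The price of not knowing the optimal bandwidth

Fix $H_0>0$ and $\Lambda>1$. Let $\mathcal P(\Lambda)$ consist of all $P$ that satisfy (A1)–(A3) and $H_0/\Lambda\le H(P)\le H_0$. Define
$$\Gamma_{\rm mon}(\Lambda)=\inf_T\ \sup_{P\in\mathcal P(\Lambda)}\frac{\mathcal R(T,P)}{\mathcal R_{\rm opt}(P)},$$
where the infimum is over all sequences of monetary estimators, whether or not they are based on a kernel. Define $\Gamma_{\rm coh}$ in the same way for coherent estimators, and $\Gamma_{\rm conv}$ for convex translation equivariant ones. The supremum is taken after the limit in $n$, so lower bounds refer to fixed distributions.

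**Theorem 4** *Let $\omega\in[1/2,1)$ and $d\ge1$, and let $\pi$ be any probability measure on $\mathcal X$.*

(i) *For every $\Lambda>1$,*
$$D\Lambda^{4a}\Big(\frac{1-\Lambda^{-(4+d)/2}}{1+\Lambda^{-d/2}}\Big)^{2a}\ \le\ \Gamma_{\rm coh}(\Lambda)\ \le\ D\Lambda^{4a}+1.\tag{12}$$
*The upper bound is achieved by $\widetilde\tau_h$ with a deterministic bandwidth.*

(ii) *As $\Lambda\to\infty$,*
$$\Gamma_{\rm mon}(\Lambda)=\{1+o(1)\}\,D^{-1}(2d\log\Lambda)^{4/(4+d)}.$$

For example, let $d=1$, and suppose that the optimal bandwidth is known up to a factor of ten. A deterministic bandwidth loses at most a factor $4.21$. Every coherent procedure loses at least a factor $3.42$ for some distribution.

For proper expectiles and estimation at a point, part (i) does not need monotonicity.

**Theorem 5** *If $\omega>1/2$ and $\pi$ is a point mass, then both bounds in* (12) *hold for $\Gamma_{\rm conv}(\Lambda)$. If $\omega=1/2$, then $\Gamma_{\rm conv}(\Lambda)=0$.*

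The value zero reflects the familiar superefficiency of higher-order smoothers at a fixed curve (Brown et al. 1997). For $\omega>1/2$, adding centred noise raises the expectile. A convex estimator must respect this, and the proof shows that it is thereby forced to have asymptotically nonnegative weights.

### 5.3 A monetary data-driven procedure

The upper bound in Theorem 4(ii) uses a monotone version of the interval rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). Estimating the variance could destroy monotonicity, and the last step repairs this.

STEP 1 Let $I=\{i:|X_i-x|\le r_n^{1/2}\}$, and let $\check\tau$ be the sample $\omega$-expectile of $(Y_i)_{i\in I}$. With $l=\log n$ and $\check e_i=Y_i-\check\tau$, put
$$\widehat A=\frac1{|I|}\sum_{i\in I}\min\{L_\omega^2(\check e_i),l^2\},\qquad \widehat\gamma=\frac l{|I|}\sum_{i\in I}\{L_\omega(\check e_i+1/l)-L_\omega(\check e_i)\},$$
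$$\widehat f=\max\Big\{\frac{|I|}{nV_dr_n^{d/2}},\frac1l\Big\},\qquad \widehat v=\frac{\nu_0(\widehat A+1/l)}{\widehat\gamma^2\widehat f}.$$

STEP 2 Fix $\varrho>1$. Let $H_k=\varrho^{1-k}H_0\log\Lambda$ for $k=1,\dots,m$, where $m$ is the first index with $H_m\le H_0/\Lambda$. Let $T_k$ be $\widetilde\tau_h(x)$ with $h=H_kn^{-1/(4+d)}$. Put
$$z=\{2d\log(H_1/H_m)\}^{1/2},\qquad W_k=z\,r_n\widehat v^{1/2}H_k^{-d/2}.$$

STEP 3 Set $t_1=T_1$, and $t_k=\mathrm{median}(t_{k-1},\,T_k-W_k,\,T_k+W_k)$ for $k=2,\dots,m$.

STEP 4 Report
$$T_n^*(x)=(1-r_n^{3/4})\,t_m+r_n^{3/4}\,\check\tau.\tag{13}$$

If $I$ is empty, and for finitely many initial values of $n$, use the sample mean instead.

## 6 Further discussion and conclusion

Local linear expectile regression with a fixed bandwidth can be made coherent at interior points at no asymptotic cost. Its usual refinements, namely higher degree, boundary correction and accurate bandwidth selection, cannot keep their advantages under that requirement. A user who needs coherent estimates should therefore fix the bandwidth without looking at the responses to which the axioms are to apply. By Theorem 4, this is nearly optimal in the worst case when $\Lambda$ is large. A user who needs only a monetary estimator can reduce the price from a power of $\Lambda$ to a power of $\log\Lambda$.

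Some questions remain open. Theorem 4(ii) is a statement for large $\Lambda$, and (13) is a theoretical construction whose finite-sample behaviour we have not studied. The first part of Theorem 5 is proved only for estimation at a point. Finally, (9) maximizes bias and variance separately, and for the maximal mean squared error itself, Remark 3 leaves a gap in the constant.

## Appendix

Throughout, $C$ denotes a finite constant that does not depend on $n$ or $x\in\mathcal X$, and we write $L=L_\omega$.

### A.1 Proof of Proposition 1

Let the design be regular. The function $\psi=\sum_j\psi(p_j)\lambda_j$ is a nonnegative combination of the $\lambda_j$, and $\sum_iK_i\psi(u_i)z_i=\mathbf e_1$. Combine the constraints in (3) with coefficients $\psi(p_j)$, and use $L(y)\ge y/2$. Every feasible pair $(t,\beta)$ then satisfies
$$t\ge\sum_iK_i\psi(u_i)Y_i.\tag{A.1}$$
The pair $(\max_iY_i,0)$ is feasible. So the estimator is finite, and it vanishes at $\mathbf Y=0$.

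By (1), a feasible pair remains feasible when responses or $\omega$ are decreased. The sum of feasible pairs for $\mathbf Y$ and $\mathbf Y'$ is feasible for $\mathbf Y+\mathbf Y'$. Feasible pairs also transform correctly under translation and positive scaling. This proves coherence and monotonicity in $\omega$. The same argument applies to the sample expectile, $\inf\{t:\sum_iL(Y_i-t)\le0\}$.

By the normal equations, $(\widehat\beta_0,\widehat\beta)$ satisfies all constraints with equality, and $\widehat\beta_0=\sum_iK_i\widehat w_i\widehat\psi(u_i)Y_i$. If all $\widehat\psi(p_j)\ge0$, then for any feasible $(t,\beta)$,
$$0\ge\sum_iK_i\widehat\psi(u_i)L(Y_i-t-\beta^{\mathrm T}u_i)\ge\sum_iK_i\widehat\psi(u_i)\widehat w_i(Y_i-t-\beta^{\mathrm T}u_i)=\widehat\beta_0-t .$$
The infimum is therefore $\widehat\beta_0$. □

### A.2 Proof of Theorem 1

Put $N=nh^d=H^dr_n^{-2}$ and $\mathbf M=\mathrm{diag}(1,\mu_2,\dots,\mu_2)$. For small $\eta>0$, let $E_n$ be the design event $\|\mathbf S/N-f(x)\mathbf M\|\le\eta$. On $E_n$ the design is regular. By Bernstein's inequality, $P(E_n^c)$ is exponentially small in $N$, uniformly in $x$. Since $|\widetilde\tau_h|\le\max_i|Y_i|$, the event $E_n^c$ contributes negligibly to fourth moments.

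Let
$$\widehat\vartheta=\big(\widehat\beta_0-\tau(x),\ \widehat\beta-h\nabla\tau(x)\big),\qquad d_i=\tau(X_i)-\tau(x)-h\nabla\tau(x)^{\mathrm T}u_i .$$
When $K_i>0$ we have $d_i=\frac12h^2u_i^{\mathrm T}\nabla^2\tau(x)u_i+o(h^2)$. Write
$$L(e_i+d_i-\widehat\vartheta^{\mathrm T}z_i)=L(e_i)+\bar w_i(d_i-\widehat\vartheta^{\mathrm T}z_i),\qquad\bar w_i\in[1-\omega,\omega].$$
We may take $\bar w_i=\widehat w_i=w(e_i)$ whenever $|e_i|>|d_i-\widehat\vartheta^{\mathrm T}z_i|$. The normal equations give
$$\widehat\vartheta=\Big(\frac1N\sum_iK_i\bar w_iz_iz_i^{\mathrm T}\Big)^{-1}\Big(\xi_n+\frac1N\sum_iK_i\bar w_id_iz_i\Big),\qquad\xi_n=\frac1N\sum_iK_iz_iL(e_i).\tag{A.2}$$
The summands of $\xi_n$ are centred, so $\mathrm E|\xi_n|^4=O(N^{-2})$. On $E_n$ we have $|\widehat\vartheta|\le C(|\xi_n|+h^2)$. Hence $\mathrm E|\widehat\vartheta|^4\mathbb 1_{E_n}=O(r_n^4)$.

By (A3) and compactness, $\gamma$ is continuous at each point of $\mathcal X$, and there is an $s>0$ such that $P(|e|\le s\mid X=u)\le\eta$ on a neighbourhood of $\mathcal X$. By the inequalities of Bernstein and Markov, the following hold outside an event of probability $O(r_n^4)$, uniformly in $x$:
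$$\frac1N\sum_iK_i\mathbb 1\{|e_i|\le s\}\le C\eta,\qquad \max_{i:K_i>0}|d_i-\widehat\vartheta^{\mathrm T}z_i|<s,$$
$$\Big\|\frac1N\sum_iK_iw(e_i)z_iz_i^{\mathrm T}-\gamma(x)f(x)\mathbf M\Big\|\le\eta .$$
Both $\widehat{\mathbf S}/N$ and the matrix inverted in (A.2) are then within $C\eta$ of $\gamma(x)f(x)\mathbf M$. For small $\eta$, the function $\widehat\psi$ is thus positive on the simplex, and Proposition 1 gives $\widetilde\tau_h=\widehat\tau_h$.

Since $\eta$ is arbitrary, the same bounds and the law of large numbers give
$$\frac1N\sum_iK_i\bar w_id_i=\gamma(x)f(x)B(x)h^2+o_P(h^2).$$
Now (A.2) yields (4), and Lyapunov's theorem yields the normal limit.

It remains to bound the fourth moment on the exceptional part of $E_n$. On $E_n$ we have $\sum_iK_i\lambda_j(u_i)\ge N/C$, and $|\psi|\le C/N$ on the unit ball. Also $L(y-t)\le|y|-(1-\omega)t$ for $t\ge0$. Taking $\beta=0$ in (3), and using (A.1), we obtain
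$$|\widetilde\tau_h|\le\frac CN\sum_iK_i|Y_i|\le C(1+|\xi_n'|),$$
where $\xi_n'$ is the centred version of the sum and $\mathrm E|\xi_n'|^4=O(N^{-2})$. An event of probability $O(r_n^4)$ therefore contributes $O(r_n^4)$. □

### A.3 Proof of Theorem 2

Let $g_\delta=\min(g,\delta)=\delta-(\delta-g)_+$, and let $p$ be the supremum in the assertion. All samples below share the same covariates.

(i) Put $Y_i^\circ=g_\delta(X_i)+Z_i$ and $Y_i'=g(X_i)+Z_i$. By Pinsker's inequality, the law of the first sample is within total variation distance $1/8$ of the model with $\theta=(\delta,0,1,0)$. The second sample follows the model with $\theta=(0,1,1,0)$. With probability at least $7/8-2p$, therefore,
$$T(\mathbf Y')<t_\omega+\delta/2<T(\mathbf Y^\circ).$$
This event is impossible, because $\mathbf Y^\circ\le\mathbf Y'$. Hence $p\ge7/16$.

(ii) Put $\sigma=1+g$ and $\sigma_\circ=1+g_\delta$. With further independent standard normal variables $Z_i'$, let
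$$U_i^\pm=\sigma_\circ(X_i)Z_i\pm\{\sigma^2(X_i)-\sigma_\circ^2(X_i)\}^{1/2}Z_i' .$$
Both samples follow the model with $\theta=(0,0,1,1)$, and their sum is $2\sigma_\circ(X_i)Z_i$.

For $t\in[2/3,1]$ we have $(t^2-1)/2-\log t\le2(1-t)^2$. The Kullback–Leibler divergence of the summed sample from the model with $\theta=(0,0,2+2\delta,0)$ is thus at most $2n\,\mathrm E(\delta-g(X))_+^2\le1/8$. The total variation distance is at most $1/4$. With probability at least $3/4-3p$,
$$T(\mathbf U^+)+T(\mathbf U^-)<2t_\omega+t_\omega\delta\qquad\text{and}\qquad T(\mathbf U^++\mathbf U^-)>2t_\omega+\tfrac32t_\omega\delta .$$
Subadditivity forces $p\ge1/4$. □

### A.4 Proof of Theorem 3

Let $T$ be square integrable under $P_c$. For bounded measurable $g$, put $\mathbf g=(g(X_i))_{i\le n}$.

Since $|Q_\omega(y-t)-Q_\omega(y)|\le2|t|(|y|+|t|)$, the likelihood ratio of $\mathbf Y+t\mathbf g$ with respect to $\mathbf Y$ is square integrable for every $t$. For $|t|\le1$, its difference quotients at zero are dominated by the square integrable variable $\exp\{C\sum_i(1+|\epsilon_i|)\}$. Hence $\mathrm E_cT(\mathbf Y+t\mathbf g)$ is finite, and its derivative at $t=0$ is
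$$\kappa(g)=\mathrm{Cov}_c\Big(T,\ \sum_ig(X_i)\,2L(\epsilon_i)/s_0^2\Big).$$
This functional is linear in $g$, and $\kappa(g)^2\le n\,\mathrm{Var}_c(T)\,\mathrm Eg^2(X)$. Moreover:

- translation equivariance gives $\kappa(1)=1$, and so $\mathrm{Var}_c(T)>0$;
- monotonicity gives $\kappa(g)\ge0$ for $g\ge0$;
- convexity gives $\mathrm E_cT(\mathbf Y+\mathbf g)\ge\mathrm E_cT+\kappa(g)$.

Let $q(u)=|u-x|^2$. Direct integration gives
$$\mathrm E(h^2-q(X))_+^2\le h^{4+d}\int(1-|u|^2)_+^2\,\mathrm du=h^{4+d}(1-a)^2/\nu_0,\tag{A.3}$$
with equality if the ball of radius $h$ around $x$ lies in the cube.

Suppose that $T$ is translation equivariant and $\mathrm{Var}_c(T)\le\nu_0/(nh^d)$. Then $\kappa((h^2-q)_+)\le(1-a)h^2$. From $q=h^2-(h^2-q)_++(q-h^2)_+$ we get
$$\kappa(q)\ge ah^2+\kappa\big((q-h^2)_+\big).\tag{A.4}$$
For monotone $T$ the last term is nonnegative. Since $b'(c)=\kappa(q)$, this proves (7), and convexity then gives (8).

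For (9), we may assume that the maximal variance is finite, and write it as $\nu_0/(nh^d)$. By (7) and the mean value theorem, $b(C_0)-b(-C_0)\ge2aC_0h^2$. Hence $\sup|b|\ge aC_0h^2$. □

### A.5 Proof of the lower bounds in Theorem 4

Choose $0<c_1<c_2$ such that $H(P_{c_1})=H_0$ and $H(P_{c_2})=H_0/\Lambda$, and put $R_j=\mathcal R_{\rm opt}(P_{c_j})$. By (10),
$$\frac{c_1}{c_2}=\Lambda^{-(4+d)/2},\qquad R_1=\frac{\nu_0H_0^{-d}}{1-a},\qquad R_2=\Lambda^dR_1=ac_2^2(H_0/\Lambda)^4.\tag{A.5}$$
For an estimator $T$ at $x$, let $\rho_j=\mathrm E_{c_j}T^2/(r_n^2R_j)$, computed in model (6) centred at $x$. The following lemma passes from such pointwise risks to integrated ones.

**Lemma 1** *Let $0<\alpha<1$ and $G>0$. Suppose that, for all large $n$, the inequality $\alpha\rho_1+(1-\alpha)\rho_2\ge G$ holds for every $x\in\mathcal X$ and every monetary estimator. Then $\Gamma_{\rm mon}(\Lambda)\ge G$. The same statement holds for coherent estimators and $\Gamma_{\rm coh}$.*

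*Proof* For $\beta\in\mathbb R^d$, the model $Y=c_j|X|^2+\beta^{\mathrm T}X+\epsilon$ belongs to $\mathcal P(\Lambda)$ and has optimal risk $R_j$. Given $(T_n)$, let $\rho_{j,n}(x,\beta)$ be its mean squared error at $x$ in this model, divided by $r_n^2R_j$ and truncated at $G/\min(\alpha,1-\alpha)$.

Adding a fixed affine function of $X_i$ to each response, and subtracting its value at $x$ from the estimate, preserves monotonicity, translation equivariance and convexity. It need not preserve homogeneity, so in the coherent case we read the hypothesis as referring to all convex monetary estimators. This is the form in which it is verified below. Using translation equivariance to match the intercepts, we obtain
$$\alpha\rho_{1,n}(x,\beta)+(1-\alpha)\rho_{2,n}\big(x,\beta-2(c_2-c_1)x\big)\ge G .$$
Integrate over $x$ with respect to $\pi$, and over $|\beta|\le t$. With $t'=t+2(c_2-c_1)\sqrt d$,
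$$GV_dt^d\le\int_{|\beta|\le t'}\int\{\alpha\rho_{1,n}+(1-\alpha)\rho_{2,n}\}(x,\beta)\,\pi(\mathrm dx)\,\mathrm d\beta .$$
The integrand is bounded. By Fatou's lemma, the upper limit of the right-hand side is at most $V_dt'^d\sup_P\mathcal R(T,P)/\mathcal R_{\rm opt}(P)$. Let $t\to\infty$. □

*Part (i).* Let $T$ be convex and monetary, with $\rho_1$ and $\rho_2$ finite. By (A.5), the bandwidth in Theorem 3 satisfies $h(c_1)^2\ge r_nH_0^2\{(1-a)/\rho_1\}^{2/d}$. So (8) gives
$$(\rho_2R_2)^{1/2}+(\rho_1R_1)^{1/2}\ge(c_2-c_1)\,aH_0^2\{(1-a)/\rho_1\}^{2/d}.\tag{A.6}$$
Put $\varepsilon=\Lambda^{-d/2}$. Divide by $(1+\varepsilon)R_2^{1/2}$ and raise to the power $2a$. Since $4a/d=1-a$,
$$\Big(\frac{\sqrt{\rho_2}+\varepsilon\sqrt{\rho_1}}{1+\varepsilon}\Big)^{2a}\rho_1^{1-a}\ \ge\ D\Lambda^{4a}\Big(\frac{1-c_1/c_2}{1+\varepsilon}\Big)^{2a}.\tag{A.7}$$
By convexity of the square and the arithmetic–geometric mean inequality, the left-hand side is at most
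$$a\,\frac{\rho_2+\varepsilon\rho_1}{1+\varepsilon}+(1-a)\rho_1 .$$
This is a convex combination of $\rho_1$ and $\rho_2$, and Lemma 1 gives the lower bound in (12).

*Part (ii).* Fix $0<\eta<1$. Put $c=c_2-c_1$ and $\zeta^2=2(1-\eta)d\log\Lambda$. Choose $\delta$ such that $g=(\delta-cq)_+$ satisfies $n\,\mathrm Eg^2(X)=\zeta^2$. By (A.3) and (10), for all large $n$ and all $x\in\mathcal X$,
$$\delta^2=r_n^2R_2G,\qquad G=D^{-1}\zeta^{2(1-a)}(1-c_1/c_2)^{2a}.$$

Let $\mathbf Y$ follow $P_{c_1}$, so that $\mathbf Y+c\mathbf q$ follows $P_{c_2}$. Since $cq\ge\delta-g$, a monetary estimator satisfies
$$T(\mathbf Y+c\mathbf q)\ge\delta+T(\mathbf Y-\mathbf g).\tag{A.8}$$
Suppose that $\rho_1\le G/\eta$, and let $A=\{T\le-\eta\delta\}$. By Markov's inequality, $P_{c_1}(A)\le\eta^{-3}\Lambda^{-d}$.

Let $P^\circ$ be the law of the sample $\mathbf Y-\mathbf g$. Under $P^\circ$, its log-likelihood ratio with respect to $P_{c_1}$ is
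$$\ell_n=s_0^{-2}\sum_i\{Q_\omega(\epsilon_i-g(X_i))-Q_\omega(\epsilon_i)\}.$$
Since $\|g\|_\infty\to0$, a second-order expansion and the central limit theorem give $\ell_n\xrightarrow{\mathcal D}\mathcal N(\zeta^2/2,\zeta^2)$. For large $n$, the law of $\ell_n$ depends neither on $x$ nor on $T$. With $t=(1-\eta/2)d\log\Lambda$,
$$P^\circ(A)\le\mathrm e^tP_{c_1}(A)+P^\circ(\ell_n>t)\le\eta^{-3}\Lambda^{-\eta d/2}+P\Big\{Z>\frac{\eta d\log\Lambda}{2\zeta}\Big\}+o(1).$$
This is at most $\eta$ if first $\Lambda$ and then $n$ are large enough.

By (A.8), we then have $P_{c_2}\{T>(1-\eta)\delta\}\ge1-\eta$, and so $\rho_2\ge(1-\eta)^3G$. Whether or not $\rho_1\le G/\eta$, it follows that
$$\eta\rho_1+(1-\eta)\rho_2\ge(1-\eta)^4G .$$
Apply Lemma 1, let $\Lambda\to\infty$, and then let $\eta\to0$. □

### A.6 Proof of the upper bounds in Theorem 4

*Part (i).* Take $H=H_0/t$ with $1\le t\le\Lambda$. Expression (11) is convex in $\log H(P)$, so its maximum over $\mathcal P(\Lambda)$ occurs at an endpoint. It equals
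$$\max\{(1-a)t^d+at^{-4},\ \ a(\Lambda/t)^4+(1-a)(t/\Lambda)^d\}.$$
Let $t_*$ solve $(1-a)t_*^d=a(\Lambda/t_*)^4$. The common value is $D\Lambda^{4a}$. If $t_*\in[1,\Lambda]$, take $t=t_*$. Otherwise take the nearest endpoint, where one entry of the maximum is $1$ and the other is at most $D\Lambda^{4a}+1$.

*Part (ii).* We first show that (13) is monetary. It is translation equivariant, because $\widehat v$ is translation invariant. For fixed $\widehat v$, the value $t_m$ is nondecreasing in each $T_k$. It is also Lipschitz in $\widehat v^{1/2}$, with constant $Cr_n$.

Increase one response $Y_i$ by $s>0$. No $T_k$ decreases. If $i\notin I$, then $\check\tau$ and $\widehat v$ do not change. If $i\in I$, the estimating equation for $\check\tau$ shows that $\check\tau$ increases by an amount between
$$\frac{(1-\omega)s}{\omega|I|}\qquad\text{and}\qquad\frac{\omega s}{(1-\omega)|I|}.$$
The vector $(\check e_j)_{j\in I}$ thus changes by at most $Cs$ in $\ell_1$-norm. So $\widehat A$ and $\widehat\gamma$ change by at most $Cls/|I|$. As $\widehat\gamma\ge1-\omega$, the quantity $\widehat v^{1/2}$ changes by at most $Cl^3s/|I|$. The change in $T_n^*$ is therefore at least
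$$\Big(\frac{1-\omega}\omega\,r_n^{3/4}-Cr_nl^3\Big)\frac s{|I|},$$
which is positive for all large $n$.

We turn to the risk. Outside a design event of exponentially small probability, $|I|\ge r_n^{-2}/C$, and then
$$|\check\tau-\tau(x)|\le C\Big(r_n^{1/2}+\Big|\frac1{|I|}\sum_{i\in I}L(e_i)\Big|\Big),\qquad \widehat v\le C\Big(1+\frac1{|I|}\sum_{i\in I}e_i^2\Big).$$
Thus $\mathrm E|\check\tau-\tau(x)|^4=O(r_n^2)$ and $\mathrm E\widehat v^2=O(1)$, uniformly in $x$. By (A3) and the law of large numbers, $\widehat v\to v(x)$ in probability. The term $r_n^{3/4}\{\check\tau-\tau(x)\}$ is $o(r_n)$ in $L_2$, so it suffices to treat $t_m$.

Suppress $x$, and put
$$\xi_k=\frac{T_k-\tau}{r_n}-BH_k^2,\qquad \Xi=\max_{j\le m}\big(|\xi_j|-W_j/r_n\big)_+ .$$
Projection onto an interval cannot raise the distance to $\tau$ above the larger of its previous value and the distance from $\tau$ to that interval. Since $|t_k-T_k|\le W_k$ and the $H_j$ decrease, we have for every $k$
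$$|t_m-\tau|/r_n\le|B|H_k^2+|\xi_k|+W_k/r_n+\Xi .$$
By Theorem 1, uniform integrability and the bound $\mathrm E(|Z|-z)_+^2\le\mathrm e^{-z^2/2}$,
$$\limsup_n\mathrm E\,\Xi^2\le v\,\mathrm e^{-z^2/2}\sum_jH_j^{-d}\le\frac{vH_1^{-d}}{1-\varrho^{-d}} .$$
With $z'=z+1+(1-\varrho^{-d})^{-1/2}$, it follows that
$$\limsup_n\ r_n^{-1}\{\mathrm E(t_m-\tau)^2\}^{1/2}\le\min_k\big\{|B|H_k^2+z'v^{1/2}H_k^{-d/2}\big\}.$$

The minimum over all $H>0$ is $D^{-1}|B|^a(z'v^{1/2})^{1-a}$. The minimizer lies within, above or below the range of the grid. Treating these three cases separately bounds the last display by
$$\varrho^2D^{-1}|B|^a(z'v^{1/2})^{1-a}+(1+d/4)\,z'v^{1/2}H_1^{-d/2}+(1+4/d)\,|B|H_m^2 .$$
The uniform moment bounds allow us to take the $L_2(\pi)$-norm. By Hölder's inequality and (10), the norm of the first term is at most $\varrho^2D^{-1/2}z'^{\,1-a}\mathcal R_{\rm opt}(P)^{1/2}$.

We have $H_1\ge H(P)\log\Lambda$, $H_m\le H(P)$ and $z'^2\sim2d\log\Lambda$. The norms of the other two terms are therefore $O(1)\,\mathcal R_{\rm opt}(P)^{1/2}$ as $\Lambda\to\infty$, uniformly over $\mathcal P(\Lambda)$. Hence
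$$\Gamma_{\rm mon}(\Lambda)\le\{\varrho^4+o(1)\}\,D^{-1}(2d\log\Lambda)^{1-a}.$$
Let $\varrho\downarrow1$. □

### A.7 Proof of Theorem 5

For $\omega=1/2$, the estimator $(4\widetilde\tau_h-\widetilde\tau_{2h})/3$ is linear and translation equivariant. By Theorem 1 its asymptotic bias vanishes, and its risk ratio is at most $C(H_0/H)^d$. Let $H\to\infty$.

Now let $\omega>1/2$, and let $\pi$ be the point mass at $x$. The upper bound follows from Theorem 4. For the lower bound, let $(T_n)$ be convex and translation equivariant, with worst-case ratio less than some $G<\infty$. For $n\ge n_0$, its mean squared error under $P_{c_1}$ is at most $r_n^2GR_1$.

Let $\kappa_n$ be the functional of Sect. A.4 at $P_{c_1}$, divided by $r_n$. Let $\mathcal G$ be the cone of continuous functions $g\ge0$ on $[0,1]^d$ with $g(x)=0$. Put $c=c_2-c_1$.

*Step 1: asymptotic positivity.* Let $\phi(s)$ be the $\omega$-expectile of $\epsilon+sZ$, with $Z$ standard normal and independent of $(X,\epsilon)$. The function $\phi$ is convex and $\phi(0)=0$. For $s>0$ we have $\mathrm E|\epsilon+sZ|>\mathrm E|\epsilon|$, so (1) and $\omega>1/2$ give $\phi(s)>0$. Hence $\phi$ is a homeomorphism of $[0,\infty)$.

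For $g\in\mathcal G$, consider the model
$$Y=c_2q(X)-g(X)+\epsilon+\phi^{-1}(g(X))\,Z .$$
It satisfies (A1)–(A3), its expectile curve is $c_2q$, and its error law at $x$ is that of $\epsilon$. It therefore belongs to $\mathcal P(\Lambda)$ and has optimal risk $R_2$.

By Jensen's inequality, removing the last term does not increase the expectation of $T_n$. By convexity, the expectation after this removal is at least $\mathrm E_{c_1}T_n+r_n\kappa_n(cq-g)$. Thus
$$\limsup_n\kappa_n(cq-g)\le(GR_1)^{1/2}+(GR_2)^{1/2}\qquad\text{for every }g\in\mathcal G.\tag{A.9}$$
The choices $g=0$ and $g=2cq$ show that $\kappa_n(q)$ is bounded. Replacing $g$ by $tg$ and letting $t\to\infty$ then gives
$$\liminf_n\kappa_n(g)\ge0\qquad\text{for every }g\in\mathcal G.\tag{A.10}$$

*Step 2: uniformity.* The cone $\mathcal G$ is complete in the supremum norm. By (A.10), it is the union of the closed sets $\{g\in\mathcal G:\inf_{n\ge n_0}\kappa_n(g)\ge-j\}$, $j\in\mathbb N$. By Baire's theorem, one of them contains a ball of $\mathcal G$.

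Functions that vanish near $x$ are dense in $\mathcal G$, so we may assume that the centre $g_0$ of the ball is such a function. Then $Cq-g_0\in\mathcal G$ for some $C$, and
$$\kappa_n(g_0)=C\kappa_n(q)-\kappa_n(Cq-g_0)$$
is bounded above. By linearity,
$$\kappa_n(g)\ge-C\|g\|_\infty\qquad\text{for all }g\in\mathcal G\text{ and }n\ge n_0.\tag{A.11}$$

*Step 3: conclusion.* Let $h^2=r_nH_0^2\{(1-a)/G\}^{2/d}$, so that $\mathrm{Var}_{c_1}(T_n)\le\nu_0/(nh^d)$. Fix $\eta>0$. For large $n$, the function $(q-h^2)_+$ is the sum of $(q-\eta)_+$ and an element of $\mathcal G$ of norm at most $\eta$. Since $\eta$ is arbitrary, (A.10) and (A.11) give
$$\liminf_n\kappa_n\big((q-h^2)_+\big)\ge0 .$$
Inequality (A.4) did not use monotonicity, and it now yields
$$\liminf_n\kappa_n(q)\ge aH_0^2\{(1-a)/G\}^{2/d}.$$
Together with (A.9) for $g=0$, this is (A.6) with $\rho_1=\rho_2=G$. By (A.7), $G$ is at least the lower bound in (12). □
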